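\documentclass[letter,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\im}{\operatorname{im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Observability of Generic Mirror and Glass Scenes\\ with Arbitrarily Many Bounces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves that a light-field determines every surface along a light path, however often the light is reflected or refracted, provided the surfaces are smooth and generic. The data are noise-free calibrated images from an arbitrarily short arc of viewpoints, such as a moving camera or one row of an ideal plenoptic camera. Each pixel is assumed to see, along a single path, a matte surface whose colour is not constant on any arc. Among explanations that use no more bounces than the true one, the number of bounces and the refractive index ratios are then unique, and the light paths and camera motion are unique up to a similarity. A gradient observer is shown to converge locally and exponentially to such a generic scene, given a non-redundant finite-dimensional model, a colour map of rank two, known indices and known periodic motion.
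\end{abstract}

\section{Introduction}

Scene reconstruction is the task of recovering the surfaces in an environment from images. Most of its theory assumes that light travels in a straight line from a matte surface to the camera. This fails for glassware, polished metal, water and optical instruments, where light may bounce (be reflected or refracted) many times. Before an observer can be designed for such scenes, one has to know whether the measurements determine them.

A plenoptic camera measures light over a continuum of viewpoints. For Lambertian scenes, uniqueness of shape given the light-field was analysed in \cite{Baker}. O'Brien, Trumpf, Ila and Mahony \cite{OBrien} modelled the camera as a continuous family of pinhole cameras behind a known thin lens, and derived an observer from the gradient of a photometric error. They proved convergence for a convex Lambertian scene with a monotone colour map and known motion, and reported that motion relaxes the conditions for observability. Light-fields also respond to refraction, which has been used to detect and discard refracted features \cite{Tsai}. This raises the question of what a continuum of pinhole cameras can observe when the optics in front of it are unknown as well.

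The reference result on specular scenes is due to Kutulakos and Steger \cite{KS}. Assuming that at least one point of each light path is known, they reconstruct paths with one or two bounces. They also show that individual paths with more than two bounces cannot be reconstructed. Later work adds radiometric cues \cite{Chari}, or consistency of positions and normals for two refractions \cite{Qian}. Motion has been used to recover a single mirror \cite{Oren}, \cite{Adato} and to fit parametric transparent shapes \cite{BenEzra}. Recent algorithms fit lenses and complex transparent objects to images \cite{Jimenez}, \cite{Glassmaker}. Uniqueness theorems for many interfaces or obstacles are known in inverse problems \cite{Caday}, \cite{Gurfinkel}, but they use time-resolved data that a camera does not record.

In this paper, we show that for generic smooth surfaces there is no limit on the number of bounces once the viewpoints form a continuum. An arbitrarily small piece of video determines every vertex of its light paths, including those hidden behind other surfaces. It also determines whether each bounce is a reflection or a refraction, and the index ratio of each refraction. The background and the camera motion may both be unknown. Uniqueness holds up to a similarity, under a texture condition, among all explanations with no more bounces than the true one. To our knowledge, no such theorem was known for an arbitrary number of bounces. It does not contradict \cite{KS}, because it uses the fact that neighbouring paths meet the same smooth surfaces.

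The idea is that each surface along a path has its own optical flow, although only the flow of the last surface is seen directly. A small bump on the $i$th surface distorts the images in a pattern that moves with the $i$th flow. If a second explanation existed for an open set of scenes, it would have to reproduce all these distortions. A dimension count shows that it then has no room for a flow of its own. Once the flows are known, the surfaces are recovered one after another.

Proving uniqueness from tangent spaces in this way is borrowed from tensor decomposition \cite{CO}. We also use the separation of ridge functions by directional derivatives \cite{DS}, the elimination of finitely many parameters by repeated experiments \cite{Sontag}, and Horn's analysis of ambiguous motion fields \cite{Horn}.

Section~\ref{sec:problem} models cameras, scenes and light paths, and Section~\ref{sec:observer} defines the observer. Section~\ref{sec:results} states the results, and Section~\ref{sec:examples} shows why their hypotheses are needed. The proofs are in the appendix.

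\section{Problem Formulation}\label{sec:problem}

This section introduces the camera, scene and projection models. Throughout, smooth means $C^\infty$.

\subsection{Light-Field Cameras}

As in \cite{OBrien}, a light-field camera is a continuum of pinhole cameras. We need only a one-parameter family of them. A \emph{trajectory} is a smooth curve of poses $X_t=(R_t,\x_t)\in SE(3)$, with $t$ in an open interval $I$. A \emph{sample} is a pair $z=(t,u)\in I\times S^2$. It represents the ray that leaves the optical centre $\x_t$ in direction $R_tu$. The \emph{light-field image} $L$ assigns a colour to each measured sample.

For an ordinary calibrated camera, $t$ is time. For a plenoptic camera, $t$ may instead be the position along a row of lenslets, and the main lens is then part of the scene. If the main lens is a known thin lens, $t$ may be the position along an arc in its aperture. In the last two cases the data come from a single frame.

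\subsection{Scenes}

Let $M$ be a compact smooth surface, possibly with boundary and with several components. Each component has a \emph{material}: it is matte, a mirror, or an interface. An interface is oriented and carries a positive constant different from $1$, the ratio of the refractive indices on its two sides.

A \emph{scene} $\Omega$ is a smooth embedding of $M$ in $\R^3$, and we use the same symbol for its image. The set $\cE$ of scenes, with the $C^\infty$ topology, is a Baire space. A subset is \emph{residual} if it contains a countable intersection of open dense sets, so residual sets are dense.

A \emph{colour map} $\beta$ assigns a vector in $[0,1]^3$ to each matte point of $\Omega$. It need not be continuous.

\subsection{Projection Model}

The \emph{light path} of a sample starts at $P_0=\x_t$ with direction $\eta_0=R_tu$. The vertex $P_i$ is the first point after $P_{i-1}$ at which the ray with direction $\eta_{i-1}$ meets $\Omega$. If $P_i$ is matte, the path ends. Otherwise it continues with the unit direction
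\begin{equation}\label{eq:snell}
\eta_i=\mu_i\eta_{i-1}+c_iN_i,
\end{equation}
where $N_i$ is a unit normal at $P_i$. For a reflection, including total internal reflection, $\mu_i=1$ and $c_i$ is chosen so that the ray returns to the side it came from. For a refraction, $\mu_i\neq1$ is the index on the incoming side divided by that on the outgoing side, and $c_i$ is chosen so that the ray crosses the surface.

\begin{definition}
A sample is \emph{regular with $n$ bounces} if $P_0\notin\Omega$, its path ends at a matte point $P_{n+1}$, the vertices $P_1,\dots,P_{n+1}$ are distinct interior points of $\Omega$, and none of them is met tangentially or at the critical angle.
\end{definition}

Regularity persists under small changes of the sample and the scene. On a connected open set of regular samples, $n$ and the $\mu_i$ are constant, the $P_i$ are smooth, and $c_i\neq0$. The measurement is
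\begin{equation}
L(z)=\beta(P_{n+1}(z)).
\end{equation}
As in \cite{KS}, each sample has a single path. Dispersion and the superposition of partial reflections are not modelled.

\subsection{Photometric Errors Associated With Scene Models}

A \emph{scene model} is a smooth family of scenes $\Omega^\theta\in\cE$ and smooth colour maps $\beta^\theta$, with $\theta$ in an open subset of $\R^d$. Spline coefficients are a typical choice of $\theta$. Given the trajectory, the model predicts an image $L^\theta$. For a smooth window $W\geq0$ supported on regular samples, the photometric error at time $t$ is
\begin{equation}
\epsilon_t(\theta)=\frac12\int_{S^2}W(t,u)\,\|L^\theta(t,u)-L(t,u)\|^2\,du .
\end{equation}
Scene models are used only for the observer. The observability theorem is non-parametric.

\section{Observer Derivation}\label{sec:observer}

We follow the design principle of \cite{OBrien}, which combines an internal model with a gradient innovation. The scene is static, so the internal model is zero and the observer is
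\begin{equation}\label{eq:observer}
\dot{\hat\theta}=-K\,\nabla\epsilon_t(\hat\theta),\qquad K>0 .
\end{equation}
The difficulty lies in its excitation. A deformation of one surface might be cancelled, in every image, by deformations of the other surfaces and of the colour map. The results below rule this out for generic scenes.

\section{Theoretical Results}\label{sec:results}

The main result is Theorem~\ref{thm:main}. It needs two assumptions on the true system.

\begin{assumption}\label{as:motion}
The trajectory satisfies $\dot\x_t\neq0$ for all $t$.
\end{assumption}

No further excitation is required. A short straight segment is allowed.

\begin{assumption}\label{as:colour}
The colour map is not constant on any regular smooth arc in the matte part of the scene.
\end{assumption}

This holds for every locally injective colour map, and so for the monotone colour maps of \cite{OBrien} and for smooth colour maps of rank two. It excludes smooth greyscale textures.

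\begin{theorem}\label{thm:main}
Fix $M$, its materials, and a trajectory $X$ satisfying Assumption~\ref{as:motion}. There is a residual set $\cG\subset\cE$ with the following property.

Let $\Omega\in\cG$, let $\beta$ satisfy Assumption~\ref{as:colour}, and let $U$ be a non-empty connected open set of regular samples with $n$ bounces. Let $\Omega'$, $\beta'$ and $X'$ be any scene (with its own surface and materials), colour map and trajectory for which the samples in $U$ are regular with $n'\leq n$ bounces. Suppose that $L'=L$ on $U$.

Then $n'=n$ and $\mu_i'=\mu_i$ for $1\le i\le n$. Moreover, there is a similarity $S(P)=\lambda R_*P+\x_*$, with $\lambda>0$ and $R_*\in SO(3)$, such that
\[
R'_t=R_*R_t,\qquad P'_i(z)=S(P_i(z))
\]
for all $z=(t,u)\in U$ and $0\leq i\leq n+1$.
\end{theorem}

We call the scenes in $\cG$ \emph{generic}, and the primed system a \emph{candidate}. The candidate need not be generic or satisfy either assumption. The proof only tests colours for equality, so they may take values in any set. For example, losses that do not depend on wavelength can be allowed by reading colour as chromaticity.

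\begin{corollary}
If $X'=X$, then $S$ is the identity. If both systems satisfy Assumptions~\ref{as:motion} and~\ref{as:colour}, and each scene is generic for its own trajectory, then the condition $n'\leq n$ can be omitted.
\end{corollary}
\begin{proof}
If $X'=X$, then $R_*=\mathrm{Id}$ and $S$ fixes an arc of optical centres. For the second claim, apply Theorem~\ref{thm:main} with the system that has more bounces as the true one.
\end{proof}

For the observer, let the true system be the member $\theta^*$ of a scene model, so that $L=L^{\theta^*}$. The materials are fixed within the model, and hence known.

\begin{assumption}\label{as:periodic}
The trajectory is known and defined on $\R$, and $X$ and $W$ have a common period $T$. The support of $W$ consists of regular samples of the true scene. The true colour map has rank two.
\end{assumption}

\begin{assumption}\label{as:model}
For every non-zero $e\in\R^d$ there is a sample $z$ with $W(z)>0$ such that $L^\theta(z)$ or some vertex $P_i^\theta(z)$ has a non-zero derivative at $\theta^*$ in direction $e$.
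\end{assumption}

This only excludes redundant parameters. It does not assume that the movement of a vertex shows in the images.

\begin{theorem}\label{thm:observer}
Let Assumptions~\ref{as:motion}, \ref{as:periodic} and~\ref{as:model} hold, and let $\Omega^{\theta^*}\in\cG$. Then, for every gain $K>0$, the point $\theta^*$ is a locally exponentially stable equilibrium of \eqref{eq:observer}.
\end{theorem}

\section{Examples}\label{sec:examples}

Simple scenes show the role of each hypothesis of Theorem~\ref{thm:main}.

\emph{Motion.} If the optical centre is fixed, the image can be painted on a matte screen of any shape that faces the camera.

\emph{Texture.} If the colour map is constant, the image carries no information about shape.

\emph{Genericity.} A glass slab with parallel faces can be moved along its normal without changing any ray that leaves it. Its position is therefore unobservable.

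\emph{Number of bounces.} A small matte patch of any shape, seen directly, gives the same images as its mirror image seen in a plane mirror. A non-generic candidate with more bounces can therefore imitate a generic scene.

\section{Conclusion}

We have shown that an arc of viewpoints determines light paths with any number of bounces in generic, sufficiently textured scenes, up to a similarity and among explanations with no more bounces. The same argument gives the excitation needed by a gradient observer on a finite-dimensional model. The results concern exact data, and the observer result is local. Scenes with exactly planar or spherical pieces are not generic in our sense. Open problems include the classification of the ambiguous scenes, stability estimates without a finite-dimensional model, and the design of a globally convergent observer.

\appendices
\section{Proof of Observability}

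\subsection{Ray Geometry}\label{app:rays}

Fix a regular sample $z=(t,u)$ for which $\eta_0$ is not parallel to $\dot\x_t$. At a point of a ray with direction $\eta$, a first-order variation of the ray is a pair $(q,p)\in\eta^\perp\times\eta^\perp$. Here $q$ is the sideways displacement and $p$ is the change of direction. At a distance $s$ further along the ray, the same variation is $(q+sp,p)$. Let $\cJ$ be the four-dimensional space of variations of the ray leaving the camera, with the symplectic form $\omega=q\cdot\tilde p-p\cdot\tilde q$. Each element of $\cJ$ propagates along the whole path.

Consider the bounce $P_i$. Let $\pi$ be the orthogonal projection onto the tangent plane, and let $A_i=dN_i$ be the symmetric shape operator. For a variation, let $a$ be the displacement of $P_i$. Let $b^-$ and $b^+$ be the values of $\pi p$ before and after the bounce. By transversality, both $(a,b^-)$ and $(a,b^+)$ are linear coordinates on $\cJ$. Differentiating \eqref{eq:snell} and applying $\pi$ gives the classical transfer law
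\begin{equation}\label{eq:transfer}
b^+=\mu_ib^-+c_iA_ia .
\end{equation}
On either side, $q\cdot\tilde p-p\cdot\tilde q=a\cdot\tilde b^\pm-b^\pm\cdot\tilde a$, so the bounce multiplies this form by $\mu_i$. Thus $\omega$-orthogonality means the same on every segment. A plane on which $\omega$ vanishes is called Lagrangian, and it equals its own $\omega$-orthogonal complement.

For $0\leq j\leq n+1$, let $\cK_j\subset\cJ$ be the Lagrangian plane of variations with $q=0$ at $P_j$. In the coordinates at $P_i$,
\begin{equation}\label{eq:focus}
\cK_i=\{a=0\},\qquad \cK_{i+1}=\{Ga+sb^+=0\},
\end{equation}
where $s=\|P_{i+1}-P_i\|$ and $Ga=a-(a\cdot\pi\eta_i)\,\pi\eta_i$. The map $G$ is symmetric and positive definite.

Let $V$ be the three-dimensional tangent space of $I\times S^2$ at $z$. Varying the sample identifies $V$ with the hyperplane of $\cJ$ on which $q$ is parallel to the component of $\dot\x_t$ normal to $\eta_0$. This hyperplane is the $\omega$-orthogonal complement of
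\[
v_0:=(0,\ \eta_0\times\dot\x_t)\in\cK_0 .
\]
Hence a Lagrangian plane lies in $V$ if and only if it contains $v_0$.

\begin{definition}
For $1\leq j\leq n+1$, the \emph{flow vector} $v_j\in V$ is the cross product of the two rows of the $2\times3$ matrix of $dP_j(z)$, in fixed bases of $V$ and of the tangent plane at $P_j$.
\end{definition}

If $v_0\in\cK_j$ then $v_j=0$. Otherwise $v_j$ spans $\ker dP_j(z)=\cK_j\cap V$, and it is the optical flow that a mark on the $j$th surface would have.

Two tests will be used to tell the flows apart. The first concerns camera motion. For $\xi=(\bv,\bw)\in\R^3\times\R^3$, put $\bv_\perp=\bv-(\bv\cdot u)u$ and
\[
\Pi_\xi=\operatorname{span}\{(1,-\bw\times u),\ (0,\bv_\perp)\}\subset V,
\]
written in the components $(\delta t,\delta u)$. If a camera has body velocities $\bv=R_t^\top\dot\x_t$ and $\bw$, where $R_t^\top\dot R_tu=\bw\times u$, then a static point seen directly at distance $\rho$ has the flow
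\begin{equation}\label{eq:motion}
(1,\ -\bw\times u-\bv_\perp/\rho)\in\Pi_\xi .
\end{equation}

The second test concerns the law at a bounce. Call $\mu'>0$ \emph{admissible} at $P_i$ if $\mu'\|\pi\eta_{i-1}\|<1$. Using $\mu'$ in place of $\mu_i$, with $\mu'=1$ meaning reflection, gives quantities $\eta'$, $c'\neq0$ and $G'$. Define
\[
Q_{i,\mu'}=\det\big(G'a,\ \mu'b^-+c'A_ia\big).
\]
This is a non-degenerate quadratic form on $\cJ$. By \eqref{eq:transfer} and \eqref{eq:focus}, it vanishes on every variation that fixes a later point of the ray deflected by the law $\mu'$.

\begin{proposition}\label{prop:curvature}
Fix the path, its normals, and $\vartheta=(\xi,\mu')\in\R^6\times(0,\infty)$. For all $A=(A_1,\dots,A_n)$ outside a proper algebraic set, the following hold.
\begin{itemize}
\item[(G0)] $\cK_i\cap\cK_j=\{0\}$ for $0\leq i<j\leq n+1$.
\item[(G1)] $v_j\notin\Pi_\xi$ for $2\leq j\leq n+1$.
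\item[(G2)] $Q_{i,\mu'}(v_j)\neq0$ whenever $1\leq i\leq n$, $\mu'$ is admissible at $P_i$, $0\leq j\leq n+1$, $j\neq i$, and $(j,\mu')\neq(i+1,\mu_i)$.
\end{itemize}
Under (G0), the vectors $v_0,\dots,v_{n+1}$ are non-zero and pairwise non-parallel.
\end{proposition}
\begin{proof}
The last claim follows from $v_j\in\cK_j$. By \eqref{eq:transfer}, each single condition says that a polynomial map in $A$ does not vanish. It therefore suffices to satisfy each condition for one $A$.

Suppose that $1\leq i<j$ and $\cK_i\cap\cK_j=\{0\}$. At $P_i$ we then have $\cK_j=\{b^+=Ha\}$, with $H$ symmetric and independent of $A_i$. Equivalently,
\[
\cK_j=\{b^-=\mu_i^{-1}(H-c_iA_i)a\}.
\]
The coordinates $(a,b^-)$ do not depend on $A_i$. So by changing $A_i$ alone, $\cK_j$ can be made any Lagrangian plane transversal to $\cK_i$. In particular it can be made transversal to $\cK_{i-1}$. Since $\cK_{j-1}\cap\cK_j=\{0\}$ always holds, downward induction on $i$ proves (G0). From now on we start from an $A$ satisfying (G0).

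Let $1\le i<j$ and $w\in V\setminus(\cK_i\cup\R v_0)$. The Lagrangian planes that contain $w$ and are transversal to $\cK_i$ form a one-parameter family, and at most one of them contains $v_0$. Hence a change of $A_i$ alone makes $v_j$ a non-zero multiple of $w$. Taking $i=1$ proves (G1).

For (G2) there are three cases. First let $j\geq i+2$. The form $Q_{i,\mu'}$ does not depend on $A_{i+1}$, and being non-degenerate it does not vanish identically on the hyperplane $V$. By the previous paragraph, a change of $A_{i+1}$ gives $Q_{i,\mu'}(v_j)\neq0$.

Next let $j<i$. The coordinates $(a,b^-)$ of $v_j$ at $P_i$ do not depend on $A_i$, and $a\neq0$ by (G0). Since $A_ia$ is arbitrary and $c'\neq0$, the determinant can be made non-zero.

Finally let $j=i+1$ and $\mu'\neq\mu_i$. Let $(a_0,b_0^-)$ be the coordinates of $v_0$ at $P_i$, so that $a_0\neq0$. By \eqref{eq:focus}, the element of $\cK_{i+1}$ with first coordinate $a$ is $\omega$-orthogonal to $v_0$, and so lies in $V$, exactly when $a$ is orthogonal to
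\[
m=\mu_ib_0^-+c_iA_ia_0+Ga_0/s .
\]
On this element,
\[
Q_{i,\mu'}=\det\Big(G'a,\ \kappa A_ia-\frac{\mu'}{\mu_is}Ga\Big),
\]
where $\kappa=c'-\mu'c_i/\mu_i$. We have $\kappa N_i=\eta'-(\mu'/\mu_i)\eta_i\neq0$, because $\eta'$ and $\eta_i$ are unit vectors. Choose a tangent vector $w\neq0$ orthogonal to $a_0$, and then $a$ with $(w\cdot a)\det(G'a,w)\neq0$. Choose $A_i$ so that $m$ is non-zero and orthogonal to $a$. Then $v_{i+1}$ is a non-zero multiple of the element above. Adding $r\,ww^\top$ to $A_i$ leaves $m$ unchanged and adds $r\kappa(w\cdot a)\det(G'a,w)$ to the determinant. It is therefore non-zero for some $r$.
\end{proof}

\subsection{Taylor Polynomials of the Image}\label{app:jets}

We use the following facts about semialgebraic sets \cite[Chs.~2, 4, 6, 7]{vdD}.
\begin{itemize}
\item[(S1)] Sets defined from semialgebraic sets by first-order formulas are semialgebraic. So are the derivatives of differentiable semialgebraic maps.
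\item[(S2)] For a semialgebraic subset of a semialgebraic manifold, having empty interior, being nowhere dense and having smaller dimension are equivalent. Projection does not increase dimension. A semialgebraic family of sets of dimension at most $d_1$, over a base of dimension $d_2$, has dimension at most $d_1+d_2$.
\item[(S3)] If a semialgebraic subset of a product of semialgebraic manifolds $Y\times Y'$ projects onto a set with interior in $Y$, then it contains the graph of a $C^1$ map defined on a non-empty open subset of $Y$.
\end{itemize}

Fix a sample $z_0=(t_0,u_0)$ whose ray is not parallel to $\dot\x_{t_0}$. Use $t-t_0$ and central projection of $u$ as coordinates $z\in V$ centred at $z_0$. Near each vertex, a scene is the graph of a function over one of the three coordinate planes. A \emph{type} consists of $n$, the numbers $\mu_1,\dots,\mu_n$, and a choice of coordinate plane for each vertex. Fix a type and put
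\[
k=(n+6)^2 .
\]

A \emph{configuration} $\alpha=(y_i,f_i)_{i=1}^{n+1}$ consists of points $y_i\in\R^2$ and polynomials $f_i$ of degree at most $k+1$. We require that the ray of $z_0$ visits the points $P_i=(y_i,f_i(y_i))$ in turn according to \eqref{eq:snell}, with segments of positive length that are transversal to the graphs at their ends. Other intersections with the graphs are ignored. By the implicit function theorem, the configurations form a smooth semialgebraic manifold $\cA$, with the coefficients of the $f_i$ as local coordinates. Tracing nearby samples gives smooth maps $y_i(z)$.

Changing the Hessians of the $f_i$ at the $y_i$ changes the $A_i$ freely and keeps the path. By Proposition~\ref{prop:curvature}, for each fixed $\vartheta$ the configurations that violate (G0), (G1) or (G2) form a semialgebraic set with empty interior.

A \emph{labelling} is a polynomial map $\psi:\R^2\to\R^2$ of degree at most $k+1$. It serves as an artificial colour map. Let
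\[
F(\alpha,\psi)=\text{Taylor polynomial of degree $k$ of }\psi\circ y_{n+1}
\]
at $z_0$. An outgoing ray depends only on the incoming ray, the vertex and the tangent plane. So the Taylor polynomial of degree $k$ of $y_{n+1}$ depends only on those of degree $k+1$ of the surfaces and of degree $k$ of the trajectory. The map $F$ is smooth, and it is semialgebraic by (S1).

A \emph{candidate configuration} $\alpha'$ is defined in the same way, with the same $k$ and any $n'\leq n$, but it has more variables. These are its refraction ratios, its labelling $\psi'$, and polynomials $\x'(t)\in\R^3$ and $R'(t)\in\R^{3\times3}$ of degree at most $k$, with $R'(t_0)$ invertible. Its rays leave $\x'(t)$ in the direction of $R'(t)u$. It has flow vectors $v_i'\in V$ and a Taylor polynomial $F'(\alpha')$. The candidate configurations form a finite union $\cA'$ of smooth semialgebraic manifolds, each of dimension at most
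\begin{equation}\label{eq:upper}
(n+3)\binom{k+3}{2}+n+12(k+1).
\end{equation}

The next lemma is the central step.

\begin{lemma}\label{lem:rigid}
There is an open dense set $\cO$ of pairs $(\alpha,\psi)$ with the following properties.
\begin{itemize}
\item[(a)] (G0) holds, and $d\psi(y_{n+1})$ is invertible.
\item[(b)] $F$ has constant rank near $(\alpha,\psi)$.
\item[(c)] If $\alpha'\in\cA'$ and $F'(\alpha')=F(\alpha,\psi)$, then every non-zero $v_i'$ is parallel to one of $v_1,\dots,v_{n+1}$.
\end{itemize}
\end{lemma}
\begin{proof}
Properties (a) and (b) hold on an open dense set. The pairs that satisfy (a) and violate (c) form a semialgebraic set, so it suffices to show that this set has empty interior. Suppose not. By (S3), on some open set of such pairs we can choose a violating $\alpha'$ as a $C^1$ function $\sigma(\alpha,\psi)$. Then $F=F'\circ\sigma$. Fix a pair in this open set. The chain rule gives
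\[
\im dF(\alpha,\psi)\subset Z:=\im dF'(\alpha').
\]
We show that $\dim Z$ exceeds \eqref{eq:upper}.

For $0\leq j\leq k$, let $Z_j$ be the space of degree-$j$ parts of those elements of $Z$ that have no terms of lower degree. Then $\dim Z=\sum_j\dim Z_j$. In both systems the differential of the label at $z_0$ is the same, and its kernel is $\R v_{n+1}$. Let $v'=v'_l\neq0$ be parallel to none of $v_1,\dots,v_{n+1}$. The label changes along $v'$, so $l\neq n'+1$ and $P_l'$ is a bounce.

\emph{Deforming a mirror or an interface.} For $i\leq n$, add $\varepsilon g(\,\cdot-y_i)$ to $f_i$, where $g$ is homogeneous of degree $j+1$. The derivative in $\varepsilon$ of the label of a sample $z$ has the form
\[
C(z)\,g(y_i(z)-y_i)+B(z)\,\nabla g(y_i(z)-y_i),
\]
with a smooth vector $C$ and a smooth $2\times2$ matrix $B$ that do not depend on $g$. Hence $Z_j$ contains
\[
E_i^j=\{\,z\mapsto B(z_0)\nabla g(dy_i\,z)\,\},
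\]
where $g$ ranges over the homogeneous polynomials of degree $j+1$ and $dy_i$ is taken at $z_0$.

We claim that $B(z_0)\neq0$. A linear $g$ tilts the tangent plane and keeps $P_i$ fixed. By \eqref{eq:snell}, $\pi\,\delta\eta_i=c_i\,\delta N_i$, so tilts produce every variation of the outgoing direction. The variation $v_i$ also keeps $P_i$ fixed, and it changes the label because it is not parallel to $v_{n+1}$. The label is a function of the outgoing ray, so some tilt changes it too. This proves the claim.

Differentiation in a non-zero direction maps the homogeneous polynomials of degree $j+1$ on $\R^2$ onto those of degree $j$. A non-zero row of $B(z_0)$ gives such a derivative, and $dy_i$ is onto with kernel $\R v_i$. With $E_i^j=\{0\}$ for $j<0$, we obtain
\begin{equation}\label{eq:module}
\begin{gathered}
\dim E_i^j\geq j+1,\qquad \partial_{v_i}E_i^j=\{0\},\\
\partial_vE_i^j=E_i^{j-1}\quad\text{for } v\notin\R v_i .
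\end{gathered}
\end{equation}
The same reasoning applies to the $l$th surface of the candidate. It gives spaces $E'^{\,j}\subset Z_j$ that satisfy \eqref{eq:module} with $v'$ in place of $v_i$.

\emph{Deforming the matte surface and the labelling.} Write $y(z)=y_{n+1}(z)$, $f=f_{n+1}$ and $v=v_{n+1}$. Split the last direction as $\eta_n=(\bar\eta,\eta^3)$ in the graph coordinates. Adding $\varepsilon g(\,\cdot-y_{n+1})$ to $f$ slides the end point along the last ray. The label changes at the rate $g(y(z)-y_{n+1})\,\zeta(z)$, where
\[
\zeta(z)=d\psi(y(z))\,\frac{\bar\eta}{\eta^3-\nabla f(y(z))\cdot\bar\eta}.
\]
Along $v$ the point $y$ is stationary, while $\eta_n$ is not, because $v\neq0$ in $\cJ$. For fixed $y$ the fraction is a projective chart of the direction. Therefore $\partial_v\zeta(z_0)\neq0$.

Adding $\varepsilon h(\,\cdot-y_{n+1})$ to $\psi$ changes the label at the rate $h(y(z)-y_{n+1})$. In particular, a change of $\psi$ can cancel the term $g\,\zeta(z_0)$ above. Hence $Z_j$ contains
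\[
E_*^j=\{\,z\mapsto h(dy\,z)+g(dy\,z)\,d\zeta(z_0)z\,\},
\]
where $h$ is $\R^2$-valued and homogeneous of degree $j$, and $g$ is scalar and homogeneous of degree $j-1$ (zero if $j=0$). The operator $\partial_v$ sends this element to $g(dy\,z)\,\partial_v\zeta(z_0)$. So the element determines $g$ and $h$, and
\begin{equation}\label{eq:matte}
\dim E_*^j=3j+2,\qquad \partial_v^2E_*^j=\{0\}.
\end{equation}

\emph{Counting.} Apply the operators $\partial_{v_{n+1}}^2,\partial_{v_1},\dots,\partial_{v_n}$ in turn to the subspace
\[
E_*^j+E_1^j+\dots+E_n^j+E'^{\,j}\subset Z_j .
\]
The directions $v_1,\dots,v_{n+1},v'$ are pairwise non-parallel. By \eqref{eq:module} and \eqref{eq:matte}, each operator annihilates the first remaining summand and maps each later summand onto its counterpart of lower degree. The rank--nullity theorem gives
\begin{align*}
\dim Z_j&\geq(3j+2)+\sum_{i=0}^{n}(j-1-i)\\
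&=(n+4)j+2-\binom{n+2}{2}.
\end{align*}
Sum this over $0\leq j\leq k$ and subtract \eqref{eq:upper}. The difference is
\[
\frac{k+1}{2}\,(k-n^2-7n-34)-(2n+3).
\]
Since $k-n^2-7n-34=5n+2$ and $k\geq36$, this is positive. But $\dim Z$ is at most the dimension of $\cA'$, a contradiction.
\end{proof}

We call $\alpha$ \emph{rigid} if $(\alpha,\psi)\in\cO$ for some $\psi$. The rigid configurations form an open dense subset of $\cA$, as it is the projection of $\cO$.

\subsection{Generic Scenes}\label{app:generic}

Fix a countable dense subset of $S^2$. Let $\cD$ be the set of samples $(t,u)$ with $t$ rational, $u$ in this subset, and $R_tu$ not parallel to $\dot\x_t$. By Assumption~\ref{as:motion}, $\cD$ is dense in $\{t\}\times S^2$ for each rational $t\in I$. At a regular sample, the Taylor polynomials of a scene define a configuration for each valid choice of coordinate planes. We call the sample \emph{$\vartheta$-good} if (G1) and (G2) hold for $\vartheta$.

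\begin{proposition}\label{prop:generic}
There is a residual set $\cG\subset\cE$ of scenes with the following properties.
\begin{itemize}
\item[(i)] The configurations at all regular samples in $\cD$ are rigid.
\item[(ii)] For every rational $t$ and \emph{every} $\vartheta$, the $\vartheta$-good samples of $\cD$ at time $t$ are dense among the regular samples at time $t$.
\item[(iii)] No non-zero polynomial of degree at most two vanishes on a non-empty open subset of the scene.
\end{itemize}
\end{proposition}
\begin{proof}
Fix finitely many samples of $\cD$ and a type for each. Consider the open set of scenes in which these samples are regular, have these types, and have all their vertices on the scene distinct. The map from this set to the product of the configuration spaces is continuous.

It is also open. Let configurations $(\tilde y_i,\tilde f_i)$ be close to those of a scene. Near each vertex, take the difference between $\tilde f_i$ and the Taylor polynomial of the graph function at $\tilde y_i$. Multiply it by a fixed cut-off equal to $1$ near $y_i$, and add it to the graph function. The supports can be taken disjoint on the scene. The new scene has the prescribed configurations, and it tends to the old scene as they tend to the old ones.

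Preimages of nowhere dense sets under this map are therefore nowhere dense in $\cE$. There are countably many choices of samples and types. Using one sample at a time gives (i) on a residual set.

For (ii), take eight samples, with configuration spaces $\cA_1,\dots,\cA_8$. Consider the semialgebraic set of $(\vartheta,\alpha_1,\dots,\alpha_8)$ for which none of the eight is $\vartheta$-good. For fixed $\vartheta$, each $\alpha_l$ is confined to a set of smaller dimension. So this set has dimension at most
\[
7+\sum_{l=1}^8(\dim\cA_l-1),
\]
and its projection to $\cA_1\times\dots\times\cA_8$ is nowhere dense. Thus, in a residual set of scenes, any eight regular samples of $\cD$ whose vertices on the scene are all distinct include a $\vartheta$-good one, for every $\vartheta$.

Now take a regular sample $(t,u)\in\cD$. By (i) and (G0), $\cK_0\cap\cK_i=\{0\}$ for $i\geq1$. So near $u$ the maps $P_i(t,\cdot)$, $i\geq 1$, are injective, and their images are disjoint. Any eight distinct samples of $\cD$ at time $t$ close to $(t,u)$ therefore have distinct vertices. This proves (ii).

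For (iii), choose ten distinct points in each member of a countable base of $M$. The embeddings that send these ten points to a set lying on no quadric form an open dense set.
\end{proof}

\subsection{The Candidate Has No New Flows}

From now on the hypotheses of Theorem~\ref{thm:main} are in force. Until the last paragraph of its proof, we replace $U$ by a small product of an interval and a disc, on which graph coordinates and bases are fixed.

\begin{proposition}\label{prop:flows}
At every $z\in\cD\cap U$, each non-zero $v_i'$ is parallel to one of $v_1,\dots,v_{n+1}$. At some $z\in\cD\cap U$, $\ker dP'_{n'+1}=\R v_{n+1}$.
\end{proposition}
\begin{proof}
Write $y=y_{n+1}$ and $y'=y'_{n'+1}$ for the end point maps. Let $U_0\subset U$ be the open dense set on which $dy'$ has locally constant rank. There, every vector in $\ker dy'$ is the velocity of a smooth curve on which $y'$ is constant. On this curve $L=L'$ is constant. If $dy$ did not annihilate the vector, the curve would give a regular arc of constant colour in the true scene, contrary to Assumption~\ref{as:colour}. Hence $\ker dy'\subset\ker dy$ on $U_0$.

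Let $z\in\cD\cap U_0$. By (G0), $dy(z)$ has rank two. So $dy'(z)$ has rank two and the kernels agree, which proves the second claim. Near $z$, the map $y$ is constant on the fibres of the submersion $y'$, so $y=\phi\circ y'$ with $\phi$ smooth.

The configuration $\alpha$ at $z$ is rigid, so choose $\psi$ with $(\alpha,\psi)\in\cO$. The Taylor polynomials of the candidate's surfaces, of its trajectory and of $\psi\circ\phi$ define $\alpha'\in\cA'$ with $F'(\alpha')=F(\alpha,\psi)$. By Lemma~\ref{lem:rigid}(c), the continuous function
\[
\prod_{j=1}^{n+1}\|v_i'\times v_j\|
\]
vanishes at $z$. Since $\cD\cap U_0$ is dense, it vanishes on all of $U$. On $\cD\cap U$ the $v_j$ are non-zero, and the first claim follows.
\end{proof}

\subsection{Camera Motion and the First Surface}

\begin{proposition}\label{prop:first}
After a similarity is applied to the candidate, $X'=X$ and $P_1'=P_1$ on $U$.
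\end{proposition}
\begin{proof}
Let $(\bv,\bw)$ and $\xi=(\bv',\bw')$ be the body velocities of the two cameras at time $t$. Let $\rho$ and $\rho'$ be the distances to their first vertices. Both $dP_1$ and $dP'_1$ are injective on variations of $u$. So $v_1$ and $v_1'$ are non-zero, with directions given by \eqref{eq:motion}. In particular $v_1'\in\Pi_\xi$.

Let $t$ be rational. At a $(\xi,1)$-good sample of $\cD\cap U$ at time $t$, Proposition~\ref{prop:flows} and (G1) force $v_1'$ to be parallel to $v_1$. By Proposition~\ref{prop:generic}(ii) and continuity, this holds on all of $U$. With $\delta=\bw-\bw'$, it says that
\begin{equation}\label{eq:horn}
\delta\times u+\bv_\perp/\rho=\bv'_\perp/\rho' .
\end{equation}

We now argue as in \cite{Horn}. Fix $t$ and put $P=\rho u$, which ranges over an open piece of the scene in camera coordinates. If $\bv'=0$, then \eqref{eq:horn} gives $P\times(\delta\times P+\bv)=0$. By Proposition~\ref{prop:generic}(iii) this is a polynomial identity. Its linear part gives $\bv=0$, contrary to Assumption~\ref{as:motion}. So $\bv'\neq0$.

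The inner product of \eqref{eq:horn} with $\rho^2\,\bv'\times u$ is
\[
(\bv'\cdot\delta)\|P\|^2-(\bv'\cdot P)(\delta\cdot P)+(\bv\times\bv')\cdot P=0 .
\]
This too is a polynomial identity. Its linear part gives $\bv'=\lambda\bv$ for a scalar $\lambda=\lambda(t)$. Its quadratic part gives $\bv'\cdot\delta=0$, on taking $P\perp\bv'$, and then $\delta=0$. Now \eqref{eq:horn} gives $\rho'=\lambda\rho$ where $\bv_\perp\neq0$, and hence everywhere. In particular $\lambda$ is positive and smooth.

Since $\delta=0$, we have $R'_t=R_*R_t$ for a constant rotation $R_*$. After rotating the candidate,
\[
R'_t=R_t,\quad \dot\x_t'=\lambda\dot\x_t,\quad P_1'=\x'_t+\lambda(P_1-\x_t).
\]
Differentiate the last equation along the common flow \eqref{eq:motion}, which keeps both $P_1$ and $P_1'$ stationary. The result is $0=\dot\lambda\,(P_1-\x_t)$. So $\lambda$ is constant, and a scaling and a translation complete the proof.
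\end{proof}

\subsection{All Light Paths Must Agree}

We can now prove the main result: a candidate with the same image and no more bounces has the same light paths.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply the similarity of Proposition~\ref{prop:first}. It changes neither the $\mu_i'$ nor the kernels of the $dP_i'$. We prove by induction on $i$, for $1\leq i\leq n'+1$, that
\begin{equation}\label{eq:induction}
P_l'=P_l\ \text{ on $U$ for } l\leq i,\qquad \mu'_l=\mu_l\ \text{ for } l<i .
\end{equation}
The case $i=1$ is Proposition~\ref{prop:first}.

Assume \eqref{eq:induction} for some $i\leq n'$, so that $P_i$ is a bounce in both systems. Let $z\in\cD\cap U$ be $(0,\mu_i')$-good. For $1\le l\leq i$, the map $P_l=P_l'$ has rank two at $z$, so the two scenes coincide near $P_l(z)$. The systems therefore share the space $\cJ$, the coordinates $(a,b^-)$ at $P_i$, and the operator $A_i$.

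Let $\cK'\subset\cJ$ be the Lagrangian plane of variations that fix $P'_{i+1}$ in the candidate. By \eqref{eq:focus}, $\cK'\cap\cK_i=\{0\}$ and $Q_{i,\mu_i'}$ vanishes on $\cK'$. If $v'_{i+1}=0$, then $\cK'$ contains $v_0$. Otherwise it contains one of $v_1,\dots,v_{n+1}$, by Proposition~\ref{prop:flows}. In both cases $\cK'$ contains some $v_j$, and $j\neq i$. Condition (G2) now forces
\[
j=i+1\qquad\text{and}\qquad\mu_i'=\mu_i .
\]

The two rays leaving $P_i$ thus agree. Let $s$ and $s'$ be the distances along this ray to $P_{i+1}$ and $P'_{i+1}$. The coordinates of $v_{i+1}$ satisfy $Ga+sb^+=0=Ga+s'b^+$ with $a\neq0$, so $s=s'$. The samples $z$ considered are dense in $U$ by Proposition~\ref{prop:generic}(ii). By continuity $P'_{i+1}=P_{i+1}$ on $U$, which completes the induction.

In particular $P'_{n'+1}=P_{n'+1}$. By the second claim of Proposition~\ref{prop:flows}, $v_{n'+1}$ is parallel to $v_{n+1}$ at some sample of $\cD$. By (G0), $n'=n$.

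This proves the theorem near each point of the original set $U$. The similarity is determined by the two poses and the ratio $\rho'/\rho$ at any one sample. It is therefore locally constant, and constant because $U$ is connected.
\end{proof}

\section{Proof of Convergence}

We first prove an infinitesimal form of Theorem~\ref{thm:main}. Let the hypotheses of Theorem~\ref{thm:observer} hold, and let $\partial_e$ denote the derivative at $\theta^*$ in direction $e\in\R^d$.

\begin{lemma}\label{lem:infinitesimal}
If $\partial_eL^\theta=0$ on a connected open set $U$ of regular samples, then $\partial_eP_i^\theta=0$ on $U$ for all $i$.
\end{lemma}
\begin{proof}
Let $z\in\cD\cap U$ have configuration $\alpha$, and choose $\psi$ with $(\alpha,\psi)\in\cO$. Write the colour maps in the graph coordinates. Since $\beta^{\theta^*}$ has rank two, there is a smooth $\chi:\R^3\to\R^2$ with $\chi\circ\beta^{\theta^*}=\psi$ near $y_{n+1}$. For $\theta=\theta^*+\varepsilon e$, the Taylor polynomials of $\Omega^\theta$ and $\chi\circ\beta^\theta$ form a smooth curve through $(\alpha,\psi)$. Along it, $F$ is the Taylor polynomial of $\chi\circ L^\theta$. So the velocity of the curve lies in $\ker dF$, and by Lemma~\ref{lem:rigid}(b) it is tangent to the fibre of $F$.

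Each point of this fibre is a candidate configuration. By Lemma~\ref{lem:rigid}(c), (G0) and continuity, each line $\R v_i$ is constant on the fibre near $(\alpha,\psi)$. Hence these lines have zero derivative in direction $e$, at every $z\in\cD\cap U$.

We now use induction on $i$, starting from $\partial_eP_0^\theta=0$. Suppose that $\partial_eP_l^\theta=0$ on $U$ for $l\leq i\leq n$, and let $z\in\cD\cap U$. For $1\leq l\leq i$ the map $P_l$ has rank two at $z$, so the graph function of the $l$th surface has zero derivative in direction $e$ near $y_l$. The same is then true of the ray leaving $P_i$ for all samples near $z$, and so of the differential of this ray at $z$. Let $(q,p)$ be the variation of that ray at $P_i$ induced by the unit vector in the direction of $v_{i+1}$. The vertex $P_{i+1}$ lies at distance $-q\cdot p/\|p\|^2$ along the ray. Thus $\partial_eP^\theta_{i+1}(z)=0$, and the density of $\cD$ extends this to $U$.
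\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:observer}]
The support of $W$ is compact modulo the period. So near $\theta^*$, the right-hand side of \eqref{eq:observer} is smooth and $T$-periodic, and it vanishes at $\theta^*$. The linearisation is $\dot e=-KH(t)e$, where
\[
H(t)=\int_{S^2}W\,(\partial_\theta L^\theta)^\top\partial_\theta L^\theta\,du\ \Big|_{\theta=\theta^*}
\]
is positive semidefinite. Hence $\|e(t)\|$ does not increase.

Suppose that $\|e(T)\|=\|e(0)\|$. Then $H(t)e(t)=0$ on $[0,T]$, so $e$ is constant and $\partial_eL^\theta=0$ wherever $W>0$. By Lemma~\ref{lem:infinitesimal}, applied to each component of $\{W>0\}$, all vertices have zero derivative in direction $e$ there. Assumption~\ref{as:model} gives $e=0$.

The transition matrix over one period therefore has norm less than one. By the principle of linearised stability for periodic systems, $\theta^*$ is locally exponentially stable.
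\end{proof}

\begin{thebibliography}{99}

\bibitem{Baker}
S.~Baker, T.~Sim, and T.~Kanade, ``When is the shape of a scene unique given its light-field: A fundamental theorem of 3D vision?'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~25, 2003.

\bibitem{OBrien}
S.~G.~P. O'Brien, J.~Trumpf, V.~Ila, and R.~Mahony, ``A geometric observer for scene reconstruction using plenoptic cameras,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018, pp.~557--564. arXiv:1809.07931.

\bibitem{Tsai}
D.~Tsai, D.~G. Dansereau, T.~Peynot, and P.~Corke, ``Distinguishing refracted features using light field cameras with application to structure from motion,'' arXiv:1806.07375, 2018.

\bibitem{KS}
K.~N. Kutulakos and E.~Steger, ``A theory of refractive and specular 3D shape by light-path triangulation,'' \emph{Int. J. Comput. Vis.}, vol.~76, 2008.

\bibitem{Chari}
V.~Chari and P.~Sturm, ``A theory of refractive photo-light-path triangulation,'' in \emph{Proc. CVPR}, 2013.

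\bibitem{Qian}
Y.~Qian, M.~Gong, and Y.-H. Yang, ``3D reconstruction of transparent objects with position-normal consistency,'' in \emph{Proc. CVPR}, 2016.

\bibitem{Oren}
M.~Oren and S.~K. Nayar, ``A theory of specular surface geometry,'' \emph{Int. J. Comput. Vis.}, vol.~24, 1997.

\bibitem{Adato}
Y.~Adato, Y.~Vasilyev, T.~Zickler, and O.~Ben-Shahar, ``Shape from specular flow,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~32, 2010.

\bibitem{BenEzra}
M.~Ben-Ezra and S.~K. Nayar, ``What does motion reveal about transparency?'' in \emph{Proc. ICCV}, 2003.

\bibitem{Jimenez}
H.~A. Jimenez-Romero and W.~Heidrich, ``Non-contact lens metrology from optical flow and differentiable ray tracing,'' arXiv:2610.17515, 2026.

\bibitem{Glassmaker}
``Glassmaker: Reconstructing complex transparent objects from images,'' arXiv:2612.39476, 2026.

\bibitem{Caday}
P.~Caday, M.~V. de~Hoop, V.~Katsnelson, and G.~Uhlmann, ``Reconstruction of piecewise smooth wave speeds using multiple scattering,'' arXiv:1801.03144, 2018.

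\bibitem{Gurfinkel}
T.~Gurfinkel, L.~Noakes, and L.~Stoyanov, ``Uniqueness of obstacles in Riemannian manifolds from travelling times,'' arXiv:2309.11141, 2023.

\bibitem{CO}
L.~Chiantini and G.~Ottaviani, ``On generic identifiability of 3-tensors of small rank,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~33, 2012. arXiv:1103.2696.

\bibitem{DS}
P.~Diaconis and M.~Shahshahani, ``On nonlinear functions of linear combinations,'' \emph{SIAM J. Sci. Stat. Comput.}, vol.~5, 1984.

\bibitem{Sontag}
E.~D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Sci.}, vol.~12, 2002.

\bibitem{Horn}
B.~K.~P. Horn, ``Motion fields are hardly ever ambiguous,'' \emph{Int. J. Comput. Vis.}, vol.~1, 1987.

\bibitem{vdD}
L.~van~den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\end{thebibliography}

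\end{document}
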